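# The price of stability of kidney exchange between two countries with long internal cycles and pairwise international exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized kidney exchange game, each country selects its internal exchanges so as to maximize its own number of transplants, and an independent agent then selects the international ones. Once 3-way exchanges are allowed, pure equilibria can be inefficient or fail to exist. Carvalho and Lodi suggested three remedies: keeping international exchanges pairwise, using correlated equilibria, and repeating the game. For two countries, we determine the exact worst-case value of the first remedy, alone and combined with each of the others. The benchmark is the best plan obeying the same length restrictions.

Suppose that both countries allow internal cycles of length at most $L\ge3$. Then some pure equilibrium achieves a fraction $L/(2L-1)$ of the optimum. This is tight, even for correlated equilibria. Infinite repetition with long-run average payoffs raises the fraction to exactly $(L-1)/(2L-3)$. We also give the exact values for all unequal length limits. The results extend to any number of countries if each component of the international graph involves at most two of them.

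**Keywords** Kidney exchange program · Price of stability · Correlated equilibria · Potential game · Individual rationality

---

**Kidney exchange programs (KEPs).** A KEP pools patients who have a willing but incompatible donor. An exchange is a cycle of patient-donor pairs in which each donor gives to the next patient. The operations of a cycle are carried out together, so programs put a *cap* on its length.

**Multi-agent programs.** Countries that join their pools need not have the same cap, and they may agree on a separate one for international exchanges. Mincu et al. [13] give integer programming models for this situation. Colley et al. [10] study its complexity and manipulability.

**Centralized multi-agent KEPs.** Strategy-proofness is incompatible with maximizing the number of transplants, even for pairwise exchanges [3]. A weaker requirement is *individual rationality* (IR): each country receives at least what it could obtain alone. If all exchanges have cap $L\ge 3$, the best IR plan achieves $1/(L-1)$ of the optimum in the worst case [4]. Blom et al. [6] study plans that no agent wishes to reject. Smeulders et al. [15] show that deciding which pairs to withhold is $\Sigma_2^p$-complete for every cap of at least 3.

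**Decentralized multi-agent KEPs.** Carvalho, Lodi, Pedroso and Viana [9] let two players choose their internal exchanges and leave the international ones to an independent agent (IA). When all exchanges are pairwise, they prove that the game has a potential and a socially optimal equilibrium. A variant is studied computationally in [8].

Carvalho and Lodi [7] formulate the game for any number of players. For 3-way exchanges, they exhibit a two-player instance without a socially optimal equilibrium and a three-player instance without a pure one. Their conclusions name three possible remedies, which are left unanalyzed: restricting the IA to pairwise exchanges, correlated equilibria, and repeated play.

**Our contribution and paper structure.** We ask how many transplants these remedies can guarantee. The IA is restricted to pairwise exchanges, and each player keeps her own cap. Let $L\ge L'$ be the two largest caps, and put

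$$
\rho(x)=\frac{x}{2x-1},\qquad
\lambda=\begin{cases}(L+L')/2 & \text{if } L'\ge 3 \text{ and } L'\ge L-1,\\ L-1&\text{otherwise.}\end{cases}
\tag{1}
$$

For two players, the price of stability is exactly $\rho(\lambda)$, for pure, mixed and correlated equilibria alike. Under infinite repetition with average payoffs it is exactly $\rho(L-1)$. Both statements extend to the *bilateral* instances defined below. The value $\rho(L-1)$ is also the exact worst-case ratio of IR plans, for any number of players and any graph.

| Caps $(L,L')$ | (2,2) | (3,2) | (3,3) | (4,2) | (4,3) | (4,4) |
|---|---|---|---|---|---|---|
| Worst equilibrium | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| Best pure, mixed or correlated equilibrium | 1 | 2/3 | 3/5 | 3/5 | 7/12 | 4/7 |
| Best equilibrium of the repeated game, or best IR plan | 1 | 2/3 | 2/3 | 3/5 | 3/5 | 3/5 |

*Table 1: Tight worst-case fractions of the optimum, for two players and pairwise international exchanges. The value 1 in the first column is due to [9].*

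Section 1 constructs a good equilibrium and determines the cost of IR. Section 2 proves tightness and treats correlation and repetition. Section 3 lists open questions. The two main proofs are in the appendices.

## 1 The game with pairwise international exchanges

### 1.1 Preliminaries

There are $n\ge2$ players and a loopless directed compatibility graph, known to all. Its vertex set $V$ is partitioned into pools $V^1,\dots,V^n$. Player $p$ has a cap $L_p\ge2$, and $L\ge L'$ are the two largest entries of $(L_1,\dots,L_n)$.

An *internal exchange* of $p$ is a directed cycle in $V^p$ with at most $L_p$ vertices. An *international exchange* is a 2-cycle between different pools. We identify exchanges with their vertex sets, so the international ones form an undirected graph $(V,E^I)$.

A *plan* $X$ is a set of disjoint exchanges. The utility $u_p(X)$ is the number of vertices of $V^p$ that it covers, and its welfare is $W(X)=\sum_pu_p(X)$. We write $\mathrm{OPT}$ for the maximum welfare of a plan. Longer international cycles are thus excluded from the benchmark as well as from the game.

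An *action* of $p$ is a set of disjoint internal exchanges of $p$. The players choose their actions simultaneously. A vertex is *free* if no action covers it. The IA then adds a maximum matching of $E^I$ on the free vertices.

An instance is **bilateral** if each connected component of $(V,E^I)$ meets at most two pools. Every two-player instance is bilateral. In a bilateral instance, if a component meets $V^p$, then each of its edges has exactly one end in $V^p$. Utilities therefore do not depend on which maximum matching the IA selects.

A *correlated equilibrium* [5] is a distribution over action profiles such that each action recommended with positive probability maximizes its player's expected utility, conditional on that recommendation. Pure and mixed Nash equilibria are special cases. For given caps and a given equilibrium concept, the *price of stability* is the infimum, over instances with $\mathrm{OPT}>0$, of the best equilibrium welfare divided by $\mathrm{OPT}$.

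The restriction on the IA is needed for existence even with two players.

**Example 1.1.** In this example only, let the IA maximize the number of transplants over international cycles of length at most 3. Player 1 owns $c,x_1,x_2,t_{11},t_{22}$, and player 2 owns $d,y_1,y_2,t_{12},t_{21}$. For $i,j\in\{1,2\}$, the arcs are

$$c\leftrightarrow x_i,\qquad d\leftrightarrow y_j,\qquad x_i\to y_j\to t_{ij}\to x_i .$$

A player who selects an internal exchange receives at least 3.

- If neither player does so, the IA selects two disjoint triangles, and one player receives 2.
- If exactly one does so, the IA selects one triangle, and the other player receives at most 2.
- If both do so, leaving $x_i$ and $y_j$ free, the player who does not own $t_{ij}$ receives 3. She obtains 4 by switching to her other internal exchange.

Hence there is no pure equilibrium, however the IA breaks ties.

### 1.2 A good pure equilibrium

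**Theorem 1.2.** *Every bilateral instance has plans $X$ and $Z$ with the following properties.*

1. *The internal exchanges of $X$ form a pure Nash equilibrium with utilities $u_p(X)$, and $W(X)\ge\rho(\lambda)\,\mathrm{OPT}$.*
2. *$Z$ covers every vertex covered by $X$, and $W(Z)\ge\rho(L-1)\,\mathrm{OPT}$.*

*Proof.* See Appendix A. ∎

The plan $X$ is easy to describe. Call an exchange *heavy* if it is internal to a player whose cap is at least 3, and *light* otherwise. A light exchange has two vertices. Set

$$\varphi(C)=\begin{cases}|C|&\text{if $C$ is heavy},\\ 1&\text{if $C$ is light},\end{cases}\qquad \Phi(X)=\sum_{C\in X}\varphi(C).$$

We choose $X$ to maximize first $\Phi$, then $W$, and then the number of internal exchanges.

When all caps are at least 3, $\Phi$ is the direct extension of the potential of [9]. Bounding the price of stability through a potential optimizer is a standard method [2]. The lower weight for players of cap 2 is what gives the exact value for caps $(3,2)$.

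A single weighted cycle packing problem yields $X$. With $B=|V|+1$, give $C$ the weight $B^2\varphi(C)+B|C|$, plus 1 if $C$ is internal. For $L\ge3$, finding any pure equilibrium is NP-hard, because clearing one pool already is [1].

For comparison, the usual smoothness argument [14] bounds the worst equilibrium.

**Lemma 1.3.** *In a bilateral instance, every correlated equilibrium has expected welfare at least $\mathrm{OPT}/2$. For all caps, some instance has a pure equilibrium attaining this bound.*

*Proof.* Fix an optimal plan $O$ and an action profile, and let $S$ be the set of vertices covered internally in that profile. Suppose that $p$ switches to her internal exchanges in $O$. She then receives at least $u_p(O)$ minus the number of her international exchanges in $O$ whose other end lies in $S$. The sum of these deviation utilities over all players is at least $\mathrm{OPT}-|S|$, and $|S|$ is at most the welfare $W$ of the profile. Taking expectations in an equilibrium gives $\mathbb E W\ge \mathrm{OPT}-\mathbb EW$.

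For tightness, take one internal 2-cycle and give each of its vertices a private international partner. Selecting the 2-cycle is an equilibrium with welfare 2, while $\mathrm{OPT}=4$. ∎

### 1.3 Market design: the cost of individual rationality

Our constructions use two players; any others have empty pools. A *captive* vertex has no international edge. A *filler* has exactly one, which joins it to its *leaf*, a vertex of the other player with no further arcs. A filler is always covered in the game. Its leaf is covered exactly when the filler is free.

**Example 1.4.** Let $L\ge3$ and $q\ge1$. A player with cap $L$ owns $q$ disjoint *inner* $L$-cycles $D_1,\dots,D_q$ of captive vertices. She also owns pairwise disjoint *outer* $L$-cycles:

- for each $i<q$, one containing one vertex of $D_i$ and one of $D_{i+1}$;
- for each remaining inner vertex, one containing that vertex.

All other vertices of the outer cycles are new. One new vertex $z$ is captive, and the rest are fillers. The cycles meet in a tree pattern, so there are no other internal cycles. There are $q(L-1)+1$ outer cycles, and they partition the player's $m=L(q(L-1)+1)$ vertices.

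To cover $z$, a plan must use the outer cycle through $z$. Using an outer cycle excludes each inner cycle that it meets, and the vertices of such an inner cycle can then be covered only by their outer cycles. By connectivity, the only plan covering all $m$ vertices consists of all the outer cycles. It covers no leaf, so its welfare is $m$.

This is therefore the only IR plan. Since no other player has a choice, it is also the outcome of every correlated equilibrium. On the other hand, the inner cycles together with all international edges give $\mathrm{OPT}\ge qL+2(m-qL-1)$. Hence

$$\frac{m}{\mathrm{OPT}}\le\frac{m}{2m-qL-2}\longrightarrow\frac{L-1}{2L-3}=\rho(L-1)\qquad(q\to\infty).$$

**Theorem 1.5.** *With pairwise international exchanges, every instance, bilateral or not, has an IR plan of welfare at least $\frac{L-1}{2L-3}\mathrm{OPT}$. The constant is best possible.*

*Proof.* Fix an optimal plan and delete all international edges outside it. The resulting instance is bilateral and has the same optimum, so Theorem 1.2 applies. The equilibrium plan $X$ is IR, because a player can always switch to her best internal plan. Hence $Z$ is IR too. Tightness is trivial for $L=2$ and follows from Example 1.4 otherwise. ∎

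## 2 Correlation and repetition: what changes?

In Example 1.4, one player gains at the other's expense. When two players can use 3-way exchanges, there is a second source of loss, from which both suffer.

**Theorem 2.1.** *Fix $L_1,L_2\ge3$. For each $k\ge4$ there is a two-player instance with these caps such that $\mathrm{OPT}\ge2(L_1+L_2-1)k^3$, while every profile in the support of every correlated equilibrium has welfare at most $(L_1+L_2)k^3+O(k^2)$. In this instance $E^I$ is a matching.*

*Proof.* See Appendix B. ∎

The instance consists mostly of $k^3$ *cells*. A cell has one cycle of each player. One international edge joins the two cycles, and all their other vertices are fillers. On its own, a cell has a good equilibrium in which neither cycle is selected and a bad one in which both are.

The remaining $O(k^2)$ vertices add a game of pursuit. Player 1 wants to rely on two cells in the good state. In doing so she marks their group, and player 2 then gains by making that whole group unavailable. The pursuit can stop only when almost every cell is in the bad state.

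**Corollary 2.2.** *For every $n\ge2$ and all caps, the price of stability over bilateral instances is exactly $\rho(\lambda)$. This holds for pure, mixed and correlated equilibria.*

*Proof.* Theorem 1.2 supplies a pure equilibrium achieving $\rho(\lambda)$. For $L=2$ this value is 1. For $L\ge 3$, the matching bound on correlated equilibria comes from Theorem 2.1 in the first case of (1), and from Example 1.4 in the second. ∎

Correlation thus gains nothing in the worst case. Repetition does remove the second source of loss. In the *repeated game*, a fresh copy of the same instance is played in every period, and past actions are public. Utilities and welfare are the lower limits of their expected time averages.

**Theorem 2.3.** *For every bilateral instance, the repeated game has a subgame perfect equilibrium with welfare at least $\rho(L-1)\,\mathrm{OPT}$. The constant is best possible, even among Nash equilibria.*

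*Proof.* We use reversion to a one-shot equilibrium, as in Friedman [11]. Take $X$ and $Z$ from Theorem 1.2. The players select their internal exchanges in $Z$ until somebody deviates, and those in $X$ forever after.

Before any deviation, the IA selects at least as many edges as $Z$ in each international component. So $p$ receives at least $u_p(Z)\ge u_p(X)$ per period. After a deviation she can obtain at most $u_p(X)$ per period, and she obtains this by conforming. A single period does not affect the limit, so the profile is subgame perfect.

Tightness is trivial for $L=2$. In Example 1.4, the active player can secure $m$ in every period, and each of her other actions yields at most $m-1$. In equilibrium, the expected frequency of those other actions must tend to zero. The average welfare therefore tends to $m$. ∎

## 3 Conclusions and open questions

For two countries, keeping international exchanges pairwise restores the existence of pure equilibria, but not their efficiency. If both allow internal 3-way exchanges, the best equilibrium can lose almost two fifths of the attainable transplants, with or without a mediator. If one country has cap 2, or if the game is repeated with average payoffs, the worst-case loss falls to one third.

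Several questions remain open.

- Corollary 2.2 does not cover international components meeting three pools, where utilities can depend on how the IA breaks ties.
- Appendix B uses deviations that depend on the recommendation. For coarse correlated equilibria, we only know that the price of stability lies between $\rho(\lambda)$ and $\rho(L-1)$.
- Theorem 2.3 does not cover discounting, since a player may be indifferent between $Z$ and $X$.
- Our bounds are worst-case and exclude chains started by altruistic donors. We have not measured the loss on realistic pools.

## Appendix A: Proof of Theorem 1.2

Let $X$ lexicographically maximize $\Phi$, $W$ and the number of internal exchanges.

**Claim A.1.** *The internal exchanges of $X$ form a pure Nash equilibrium with utilities $u_p(X)$.*

*Proof.* The international part of $X$ is a maximum matching on the free vertices, since otherwise $\Phi$ could be increased. So the utilities are $u_p(X)$.

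Suppose that a deviation of $p$ leads to a plan $Y$ with $u_p(Y)>u_p(X)$. We may assume that $Y$ agrees with $X$ in the international components that miss $V^p$. Since the instance is bilateral, $X$ and $Y$ then differ only in exchanges that meet $V^p$.

If $L_p\ge3$, each such exchange has $\varphi(C)=|C\cap V^p|$. Thus $\Phi(Y)>\Phi(X)$, a contradiction.

If $L_p=2$, each such exchange is a light edge. Then $X\triangle Y$ is a disjoint union of alternating paths and cycles, and some path $P$ among them has $u_p(X\triangle P)>u_p(X)$. An end of $P$ is not covered by $X$, so $P$ has at least as many edges from $Y$ as from $X$.

If it has more, then $\Phi(X\triangle P)>\Phi(X)$. If it has equally many, then $\Phi$ and $W$ are unchanged. In that case the increase of $u_p$ means that the number of internal exchanges increases, since these are worth 2 to $p$ and international ones are worth 1. Both cases contradict the choice of $X$. ∎

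If $L=2$, then $\Phi=W/2$, so $X$ is optimal and we take $Z=X$. From now on, let $L\ge3$.

Fix an optimal plan $O$. Form a graph whose nodes are the exchanges of $X\triangle O$, with two nodes adjacent if they intersect. Write a connected component as $(X',O')$, with $X'\subseteq X$ and $O'\subseteq O$. Replacing $X'$ by $O'$ in any collection of components turns $X$ into another plan.

Call a component *deficient* if $W(X')<W(O')$. For such a component, define:

- $g=\Phi(X')-\Phi(O')$;
- $\ell$, the number of light exchanges in $X'$;
- $s$, the number of vertices in heavy exchanges of $O'$;
- $a$, the number of vertices covered by $X'$ but not by $O'$;
- $\sigma=\sum_{C\in X'}(L-|C|)\ge0$;
- $D=2W(X')-W(O')$.

The choice of $X$ implies $g\ge1$. For $x\ge1$, the inequality $W(X')\ge\rho(x)W(O')$ is equivalent to $W(X')\le xD$.

**Claim A.2.** *Every deficient component satisfies $D\ge2$ and*

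$$W(X')-(L-1)D\ \le\ L(1-a)-(L-2)(g+\ell)-\sigma. \tag{2}$$

*Proof.* We have $W(X')=\Phi(X')+\ell$ and $W(O')=2\Phi(O')-s$. Hence

$$D=2g+2\ell+s\ge2. \tag{3}$$

Each adjacency in the component uses a vertex covered by both $X'$ and $O'$, and different adjacencies use different vertices. Connectivity gives

$$|X'|+|O'|-1\le W(X')-a.$$

The set $O'$ has $\Phi(O')-s$ light exchanges and at least $s/L$ heavy ones. Also, $\Phi(O')=W(X')-\ell-g$. Substituting, we get

$$|X'|\le 1-a+g+\ell+\frac{L-1}{L}\,s.$$

Since $W(X')=L|X'|-\sigma$, it follows that

$$W(X')\le L(1-a)+L(g+\ell)+(L-1)s-\sigma .$$

Subtracting $(L-1)D$, with $D$ as in (3), gives (2). ∎

**Claim A.3.** *Every deficient component satisfies $W(X')\le\lambda D$. If $a\ge1$, then $W(X')\le(L-1)D$.*

*Proof.* Note that $\lambda\ge L-1$. There are three cases.

*Case $a\ge1$.* The right side of (2) is at most 0.

*Case $a=0$ and $\ell\ge1$.* Here $g+\ell\ge2$ and $\sigma\ge L-2$. The right side of (2) is at most $L-3(L-2)\le0$.

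*Case $a=\ell=0$.* Let $U$ be the set of vertices covered by $X'$. Then

$$\sum_{C\in O'}|C\cap U|=|U|=\Phi(X')>\sum_{C\in O'}\varphi(C).$$

So some light exchange $C\in O'$ has both vertices in $U$. All exchanges of $X'$ are heavy, so both vertices belong to players with cap at least 3. These players are different, because $C$ is light. Consequently $L'\ge3$, and $X'$ contains an exchange with at most $L'$ vertices.

Thus $\sigma\ge L-L'$, and the right side of (2) is at most $L'-L+2$. If $L'\le L-2$, this is at most 0. Otherwise, $D\ge2$ gives

$$W(X')\le(L-1)D+\frac{L'-L+2}{2}\,D=\frac{L+L'}{2}\,D=\lambda D. \qquad ∎$$

Non-deficient components satisfy $W(X')\ge W(O')$. Summing over all components and adding the exchanges of $X\cap O$ proves part 1 of the theorem.

To obtain $Z$, replace $X'$ by $O'$ in each deficient component with $a=0$. No covered vertex becomes uncovered. Every remaining deficient component has $a\ge1$, and hence $W(X')\ge\rho(L-1)W(O')$. Summing again proves part 2. ∎

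## Appendix B: Proof of Theorem 2.1

**The instance.** Write $[k]=\{1,\dots,k\}$. A *group* is a pair $t=(x,y)\in[k]^2$. For each group $t$ and each $0\le j\le k$, an international edge joins two *contacts* $v_{t,j}\in V^1$ and $w_{t,j}\in V^2$. The contacts with $j=0$ are the *keys* of the group. The pairs $(t,j)$ with $j\ge1$ are its *cells*.

We first list the internal exchanges as ordered triples. Each occurrence of $*$ is a new filler, and the vertices $f_{t,j}$ are fillers. All other vertices below, apart from the contacts, are captive.

Player 1 has the following triples.

- *Cell triples:* $(v_{t,j},*,f_{t,j})$ for each cell.
- *Path triples:* for each group $t$, the triples
$$(q_t^2,q_t^1,*),\qquad(q_t^2,q_t^3,v_{t,0}),\qquad(q_t^4,q_t^3,*),$$
and, for each $j\in[k]$,
$$(o,q_t^1,f_{t,j}),\qquad(q_t^4,o',f_{t,j}).$$

The vertices $o$ and $o'$ are common to all groups. Each path triple contains one edge of a path $o,q_t^1,q_t^2,q_t^3,q_t^4,o'$.

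Player 2 has the following triples. Her wheels adapt the truth-setting gadget of the classical reduction to 3-dimensional matching [12].

- *Cell triples:* $(w_{t,j},*,*)$ for each cell.
- *A row wheel for each $x\in[k]$.* Its *off* triples are $(a_{x,j},b_{x,j},r_{x,j})$ for $0\le j\le k$. Its *on* triples are $(a_{x,j},b_{x,j-1},*)$ for $j\in[k]$, together with $(a_{x,0},b_{x,k},\tau)$.
- *A column wheel for each $y\in[k]$.* Its *off* triples are $(a'_{y,j},c_{y,j},b'_{y,j})$ for $0\le j\le k$. Its *on* triples are $(a'_{y,j},*,b'_{y,j-1})$ for $j\in[k]$, together with $(a'_{y,0},\tau',b'_{y,k})$.
- *Crossing triples:* $(w_{t,j},c_{y,j},r_{x,j})$ for each $t=(x,y)$ and $0\le j\le k$.

The vertex $\tau$ is common to all rows, and $\tau'$ to all columns.

**From triples to cycles.** For each triple $(z_1,z_2,z_3)$, draw the arcs $z_1\to z_2\to z_3\to z_1$. A vertex has the same position in all its triples, so every internal cycle passes through the three positions in turn. We check that the only directed triangles are the listed ones.

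For player 1, consider the third-position vertex of a triangle. Only the vertices $f_{t,j}$ lie in several triples. The first-position neighbours of $f_{t,j}$ are $v_{t,j},o,q_t^4$. Its second-position neighbours are a private filler, $q_t^1$ and $o'$. The only arcs between these two sets are those of its three triples.

For player 2, consider the first-position vertex. It lies in at most two triples, and no arc joins the remaining vertices of one to the remaining vertices of the other.

Now stretch each second-position vertex $z$ of player $p$ into a directed path consisting of $z$ followed by $L_p-3$ new fillers. The internal arcs that left $z$ now leave the last vertex of this path. Every internal cycle of $p$ then has length divisible by $L_p$, and her internal exchanges correspond exactly to her triples. Two exchanges are disjoint exactly when their triples are.

The two cycles of a cell and their leaves have $2(L_1+L_2-1)$ vertices, which are perfectly matched by international edges. This gives the bound on $\mathrm{OPT}$. There are $O(k^2)$ other vertices.

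**Costs.** Let $d_p$ be the number of captives and contacts of $p$ left uncovered in the outcome. Her fillers are always covered, and whether her leaves are covered depends only on her opponent. So maximizing $u_p$ is the same as minimizing $d_p$. A contact is uncovered exactly when it is free and its international partner is not.

Call an action *complete* if it covers all its player's captives.

**Claim B.1.**

1. *A complete action of player 1 determines a group $t$. It covers $v_{t,0}$ and no other key, and its path triples use exactly two vertices $f_{t,j}$, both in that group. Any group and any two of its cells can be chosen. An incomplete action leaves at least two captives uncovered.*
2. *A complete action of player 2 determines a group $t$. It contains all crossing triples of $t$ and no others. Any group can be chosen.*

*Proof.* For part 1, a complete action pairs $o$ with some $q_t^1$. This forces the pairs $q_t^2q_t^3$ and $q_t^4o'$, and the pairs $q^1q^2$ and $q^3q^4$ in all other groups. Every triple of player 1 contains zero or two captives, and she has an even number of captives. This gives the last statement.

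For part 2, the $a$- and $b$-vertices of a wheel form an even cycle, its *rim*. Each triple that meets the rim contains exactly one edge of it. So either the action uses all off triples of the wheel, or it uses all on triples, or it leaves at least two rim vertices uncovered.

In a complete action, $\tau$ and $\tau'$ force exactly one row $x$ and one column $y$ to be on. The captives not covered by wheel triples are then $r_{x,j}$ and $c_{y,j}$ for $0\le j\le k$. These can only be covered by the crossing triples of $(x,y)$.

In both parts, the selections described are disjoint, so each choice can be realized. ∎

We say that a complete action *sits at* its group. Let $B_t$ be the action of player 2 that sits at $t$ and contains all her cell triples outside $t$. If $K_1$ is the set of groups whose key player 1 covers internally, then $B_t$ has cost

$$d_2=|K_1\setminus\{t\}|. \tag{4}$$

Fix a correlated equilibrium. The remaining claims concern the profiles in its support.

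**Claim B.2.** *The action of player 2 is complete.*

*Proof.* Consider an action that leaves $\delta\ge1$ captives uncovered, and let $K_2$ be the set of groups whose key it covers. The crossing triples covering these keys use distinct vertices $r_{x,0}$. None of the corresponding rows is entirely off, and at most one is entirely on. Thus $\delta\ge2(|K_2|-1)$, and so $\delta\ge\max\{1,|K_2|\}$.

Choose $t\in K_2$, or any $t$ if $K_2$ is empty. For every $K_1$,

$$|K_1\setminus\{t\}|\le|K_1\setminus K_2|+|K_2\setminus\{t\}|<|K_1\setminus K_2|+\delta.$$

The right side is at most the cost of the action. By (4), the action is strictly dominated by $B_t$, so it is never recommended. ∎

A cell is *open for $p$* if her action uses no vertex of her cycle in that cell.

**Claim B.3.** *If a cell is open for a player, then her opponent's contact in that cell is free.*

*Proof.* She can add her cell cycle to the recommended action. This never increases her cost, and it lowers her cost whenever the opponent's contact is not free. That event must therefore have conditional probability zero. ∎

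**Claim B.4.** *If two cells of one group are open for player 1, then her action is complete, and the two players sit at different groups.*

*Proof.* Condition on such a recommendation $A$, and let $t$ be the group of the two cells. By Claims B.2 and B.3, player 2 sits at some group $t_2$ and leaves her contacts in both cells free. In particular, $t_2\ne t$.

Player 1 can deviate to the action that sits at $t$, uses the $f$-vertices of these two cells, and contains all her other cell triples. Only the key $v_{t_2,0}$ then contributes to her cost, which equals 1.

Now consider the cost of $A$.

- If $A$ is incomplete, the cost is at least 2, by Claim B.1.
- If $A$ sits at $t_2$, the cost is at least 2. Indeed, her path triples block two of her cell cycles in $t_2$, and the partners of both contacts are not free.
- If $A$ sits at another group, the cost is at least 1, because $v_{t_2,0}$ is uncovered.

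The deviation is not profitable, so the third case has conditional probability one. ∎

**Claim B.5.** *In every group, at most three cells are open for player 2.*

*Proof.* Suppose otherwise, and condition on a recommendation to player 2 with four open cells in one group. By Claim B.3, player 1's contacts in these cells are free, so she selects none of their cycles.

Each path triple that uses an $f$-vertex contains $o$ or $o'$. So her path triples touch at most two cells, and at least two of the four cells are open for her. By Claim B.4, she sits at a group $t_1$ different from that of player 2. The key $w_{t_1,0}$ is then uncovered, so $d_2\ge1$ with conditional probability one.

Choose a group $t$ such that $t_1=t$ has positive conditional probability. By (4), the action $B_t$ costs 0 if $t_1=t$ and 1 otherwise. This is a profitable deviation, a contradiction. ∎

Finally, take any profile in the support. By Claims B.2 and B.5, player 2 selects at least $k-3$ cell cycles in every group other than the one where she sits. By Claim B.3, none of these cells is open for player 1. Her path triples touch at most two of them, so she selects her cell cycle in all the rest.

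Both cycles are therefore selected in at least $(k^2-1)(k-3)-2=k^3-O(k^2)$ cells. Each such cell has $L_1+L_2-2$ uncovered leaves. The welfare is at most

$$2(L_1+L_2-1)k^3-(L_1+L_2-2)k^3+O(k^2)=(L_1+L_2)k^3+O(k^2). \qquad ∎$$

## References

[1] D. J. Abraham, A. Blum, T. Sandholm. Clearing algorithms for barter exchange markets: enabling nationwide kidney exchanges. *ACM Conference on Electronic Commerce*, 2007.

[2] E. Anshelevich, A. Dasgupta, J. Kleinberg, É. Tardos, T. Wexler, T. Roughgarden. The price of stability for network design with fair cost allocation. *SIAM Journal on Computing* 38, 2008.

[3] I. Ashlagi, F. Fischer, I. A. Kash, A. D. Procaccia. Mix and match: a strategyproof mechanism for multi-hospital kidney exchange. *Games and Economic Behavior* 91, 2015.

[4] I. Ashlagi, A. E. Roth. Free riding and participation in large scale, multi-hospital kidney exchange. *Theoretical Economics* 9, 2014.

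[5] R. J. Aumann. Subjectivity and correlation in randomized strategies. *Journal of Mathematical Economics* 1, 1974.

[6] D. Blom, B. Smeulders, F. Spieksma. Rejection-proof mechanisms for multi-agent kidney exchange. *Games and Economic Behavior* 143, 2024.

[7] M. Carvalho, A. Lodi. Game theoretical analysis of kidney exchange programs. arXiv:1911.09207. Journal version: *European Journal of Operational Research* 305, 2023. Our comments refer to the arXiv version.

[8] M. Carvalho, A. Lodi, J. P. Pedroso. Computing Nash equilibria for integer programming games. arXiv:2012.07082.

[9] M. Carvalho, A. Lodi, J. P. Pedroso, A. Viana. Nash equilibria in the two-player kidney exchange game. *Mathematical Programming* 161, 2017.

[10] R. Colley, D. Manlove, D. Paulusma, M. Zhang. Complexity and manipulation of international kidney exchange programmes with country-specific parameters. arXiv:2506.04092.

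[11] J. W. Friedman. A non-cooperative equilibrium for supergames. *Review of Economic Studies* 38, 1971.

[12] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[13] R.-S. Mincu, P. Biró, M. Gyetvai, A. Popa, U. Verma. IP solutions for international kidney exchange programmes. *Central European Journal of Operations Research* 29, 2021.

[14] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62, 2015.

[15] B. Smeulders, D. Blom, F. C. R. Spieksma. The Stackelberg kidney exchange problem is $\Sigma_2^p$-complete. arXiv:2007.03323.
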